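# Sample and Memory Limits of Off-policy Temporal-difference Learning without Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The GTD(0) algorithm of Sutton, Szepesvári and Maei learns the state values of a deterministic target policy without knowing the behavior policy, using memory that does not grow with the number of states $N$. We determine the cost of the same task when the target policy randomizes over a fixed number $k\ge2$ of actions. We work in their i.i.d. setting, with a positive discount rate and an exactly representable value function. The behavior probabilities and the smallest singular value of the TD matrix are bounded below by small constants. The minimax number of samples for accuracy $\varepsilon$ is then $\Theta(\varepsilon^{-2}+N^{1-1/m}\varepsilon^{-2/m})$ with $m=4k-1$, so a target policy that tosses a coin costs $N^{6/7}$. A learner with $M$ bits of memory pays a further $N/(\varepsilon^2M)^{1/(m-1)}$, up to a logarithmic factor, once $M$ exceeds a constant times $\varepsilon^{-2}\log N$. With polylogarithmic memory, nearly $N$ samples are necessary. The lower bounds hold with one feature and a behavior policy arbitrarily close to the target. If states are sampled uniformly, then $m=2k$, and we obtain the memory tradeoff at fixed accuracy.

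## 1 Off-policy learning without likelihood ratios

Off-policy data often come without a record of the probabilities with which actions were chosen. They may have been produced by a person, by an old controller, or by a mixture of policies. A method that does not need these probabilities can use all such data.

The original gradient temporal-difference algorithm, GTD(0), is a method of this kind (Sutton, Szepesvári & Maei 2008). Given a deterministic target policy, it keeps the transitions on which the target action happened to be taken and discards the others. It never uses the behavior policy $\pi_b$, and it stores $O(n)$ numbers for $n$ features, however many states there are.

For a stochastic target policy $\pi$, Section 5 of that paper suggests two sample weightings. One is the likelihood ratio $\pi(s,a)/\pi_b(s,a)$, which requires $\pi_b$. The other is $\pi(s,a)$ alone, which does not. The second weighting, however, changes the policy being evaluated to the one proportional to $\pi\pi_b$. If $\pi$ is uniform, the weights are constant and the algorithm evaluates the behavior policy. Could a better weighting, or some entirely different algorithm, extend the deterministic result to stochastic targets?

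We show that no algorithm can do so at a cost independent of the number of states, and we find the cost. The table gives the order of the sample complexity at a fixed small accuracy, under the assumptions of Section 2. Its last column holds up to a logarithmic factor, for $M$ at least a constant times $\log N$.

| Setting | Unlimited memory | Added cost with $M$ bits |
|---|---|---|
| Deterministic target, or ratios given | $1$ | none |
| $k\ge2$ actions, states sampled uniformly | $N^{1-1/(2k)}$ | $N/M^{1/(2k-1)}$ |
| $k\ge2$ actions, arbitrary state distribution | $N^{1-1/(4k-1)}$ | $N/M^{1/(4k-2)}$ |

The exponents have a simple interpretation. Without ratios, an unbiased Bellman backup uses all $k$ actions at one state. Bootstrapping makes a second, independent backup at that state necessary, for $2k$ visits in all. When the state distribution is unknown, the rare informative states with $2k$ visits can be hidden among frequent uninformative ones, and this raises $2k$ to $4k-1$. Our lower bounds show that no learner escapes these effects.

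## 2 The i.i.d. formulation with a stochastic target policy

Consider a Markov decision process with $N\ge4$ states, discount rate $\gamma\in(0,1)$, and feature vectors $\phi(s)$ with at most $n$ components. In every state the target policy $\pi$ gives positive probability to exactly $k$ actions. Transitions with other actions are discarded, as in the sub-sampling used by GTD(0).

The remaining data are i.i.d. transitions $(s,a,r,s')$, in which $s$ has an arbitrary distribution $\mu$ and $a\sim\pi_b(s,\cdot)$. For $k=1$ this is the i.i.d. formulation of Sutton, Szepesvári and Maei. From now on, $k\ge2$. Define

$$x(s)=\phi(s)-\gamma\,\mathbb E_\pi[\phi(s')\mid s],\qquad R(s)=\mathbb E_\pi[r\mid s],\qquad A=\mathbb E_{s\sim\mu}[\phi(s)x(s)^\top].$$

**Assumption A1** We have $\|\phi(s)\|\le1$ and $|r|\le1$, and $V^\pi(s)=\theta_*^\top\phi(s)$ for all $s$, where $\|\theta_*\|\le1$.

**Assumption A2** We have $\pi_b(s,a)\ge p$ whenever $\pi(s,a)>0$, where $0<p<1/k$.

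**Assumption A3** The smallest singular value of $A$ is at least $\kappa>0$.

Under A1, the Bellman equation reads

$$R(s)=x(s)^\top\theta_*. \tag{1}$$

These assumptions make the problem easy if the ratios $\rho=\pi/\pi_b$ are supplied. The bounded variables $\rho\phi(\phi-\gamma\phi')^\top$ and $\rho r\phi$ have means $A$ and $A\theta_*$. Thus ratio-weighted GTD(0) converges to $\theta_*$, and by Chebyshev's inequality ratio-weighted LSTD reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ samples.

Our learners know $\pi$, $\phi$ and $\gamma$, and they see the identities of the states. They do not know $\pi_b$, $\mu$, or the reward and transition laws. A learner with $M\ge1$ bits holds a string $S_t\in\{0,1\}^M$. It computes $S_{t+1}$ by an arbitrary function of $t$, $S_t$, the next transition, and a random seed independent of the data. Its output $\hat\theta$ is a function of $S_T$ and the seed. We allow $M=\infty$.

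Let $T^*(N,\varepsilon,M)$ be the least $T$ for which some such learner achieves $\|\hat\theta-\theta_*\|\le\varepsilon$ with probability at least $3/4$ on every problem satisfying A1–A3. Define $T^*_{\rm unif}$ in the same way for the problems in which $\mu$ is uniform on its support.

The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $N$, $\varepsilon$ or $M$. Information is measured in nats. We repeatedly use the following consequence of Pinsker's inequality: if a uniform sign $\sigma$ can be guessed from $X$ with probability $2/3$, then $I(\sigma;X)\ge1/18$.

## 3 The repeated-visit algorithm

We first give the algorithm that our lower bounds will match. It extends sub-sampling by waiting until every target action has been seen twice in the same state.

The algorithm has parameters $1\le L\le\tau$. Fix one target action $a_1(s)$ in each state. Round each reward randomly to $\pm1$, preserving its mean.

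1. Read a $\mathrm{Poisson}(L)$ number of transitions. Each one whose action is $a_1(s)$ opens a *slot* labelled $s$ and is stored there.
2. Read a further $\mathrm{Poisson}(\tau)$ number of transitions. Store each in the earliest slot labelled with its state that holds fewer than two transitions with its action. Discard it if there is no such slot.
3. Call a slot *complete* if it holds two transitions for each action. In each complete slot, use the first transition $(r_a,s'_a)$ of each action to form
$$\hat x=\phi(s)-\gamma\sum_a\pi(s,a)\phi(s'_a),\qquad \hat r=\sum_a\pi(s,a)r_a .$$
Form $\hat x'$ in the same way from the second transitions.
4. Summing over complete slots, let $\hat H=\sum\hat x'\hat x^\top$ and $\hat g=\sum\hat x'\hat r$. Output $\hat H^{-1}\hat g$.

The algorithm gives up if $\hat H$ is singular or if either Poisson count exceeds 100 times its mean. A slot holds only state labels and signs, so the algorithm uses $O(\tau)$ samples and $O(L\log N)$ bits.

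**Theorem 3.1** (Upper bound). *Assume A1–A3, and let $\varepsilon\le1$ and $M\ge C\varepsilon^{-2}\log N$. Then, with $m=4k-1$,*

$$T^*(N,\varepsilon,M)\le C\left[\varepsilon^{-2}+N^{1-1/m}\varepsilon^{-2/m}+N\Big(\frac{\log N}{\varepsilon^2M}\Big)^{1/(m-1)}\right]. \tag{2}$$

*The same bound holds for $T^*_{\rm unif}$ with $m=2k$.*

*Proof.* Let $\lambda=\min(1,\tau/N)$. We show that the algorithm succeeds whenever

$$L\lambda^{m-1}\ge C\varepsilon^{-2}. \tag{3}$$

The theorem follows on taking $\tau$ to be a large multiple of the bracket in (2) and $L=\min(\tau,cM/\log N)$. The Poisson cutoffs are exceeded with probability at most $0.02$, so we analyze the algorithm without them.

Let $K$ be the number of complete slots, and let $H=\sum x(s)x(s)^\top$ over those slots. Condition on the sequence of states and actions. The stored transitions are then independent, and each is used once. By (1), the summands of $\hat H-H$ and of $\hat g-\hat H\theta_*$ have mean zero. Since $\|\hat x\|,\|\hat x'\|\le2$ and $|\hat r-\hat x^\top\theta_*|\le3$,

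$$\mathbb E\|\hat H-H\|_F^2\le16\,\mathbb EK,\qquad \mathbb E\|\hat g-\hat H\theta_*\|^2\le36\,\mathbb EK. \tag{4}$$

Next we bound $H$ from below. For any $v$, we have $\kappa\|v\|\le\|Av\|\le\mathbb E_\mu|x^\top v|$. Hence $\mathbb E_\mu[xx^\top]\succeq\kappa^2I$.

Put $\delta=\min(\kappa^2/(8N),1/\tau)$. For the analysis, split each state randomly into $\lfloor\mu(s)/\delta\rfloor$ pieces of mass $\delta$ and a remainder. Call a piece *full* if it receives a transition with action $a_1(s)$ in each phase, and at least two with each other action in the second phase. A state has at least as many complete slots as full pieces.

By Poisson splitting, pieces are full independently, each with probability at least $cL\delta(\tau\delta)^{2k-1}$. This is at least $\Lambda\delta$, where $\Lambda=c_1L\lambda^{2k-1}$ for a constant $c_1\le1$. Thin these events to have probability exactly $\Lambda\delta$, and let $H'$ be the sum of $xx^\top$ over the surviving pieces. There are at most $1/\delta$ pieces, so

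$$H\succeq H',\qquad \mathbb EH'\succeq\Lambda(\kappa^2-4N\delta)I\succeq\tfrac12\Lambda\kappa^2I,\qquad \mathbb E\|H'-\mathbb EH'\|_F^2\le16\Lambda. \tag{5}$$

Let $V\ge\max(\Lambda,\mathbb EK)$. By (4), (5) and Markov's inequality, with probability at least $0.97$ the smallest singular value of $\hat H$ is at least $\Lambda\kappa^2/2-80\sqrt V$ and $\|\hat g-\hat H\theta_*\|\le60\sqrt V$. The error is therefore at most $\varepsilon$ if $\sqrt V\le c\varepsilon\Lambda$.

In general we may take $V=L$, which gives (3) with $m=4k-1$.

If $\mu$ is uniform on its support, run the analysis with $N$ replaced by the size of that support, which can only increase $\lambda$. A slot can be complete only if its state occurs at least $2k-1$ times in the second phase, an event of probability at most $\lambda^{2k-1}$. We may thus take $V=L\lambda^{2k-1}$, which gives (3) with $m=2k$. $\square$

## 4 Lower bound

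We now show that no learner does substantially better.

**Theorem 4.1** (Lower bound). *Fix $k\ge2$, $\gamma\in(0,1)$, $p\in(0,1/k)$ and $\eta\in(0,1)$. There are $\kappa_0,\varepsilon_0,c>0$ such that, for $\kappa\le\kappa_0$, $\varepsilon\le\varepsilon_0$, and $m=4k-1$,*

$$T^*(N,\varepsilon,M)\ge c\left[\varepsilon^{-2}+N^{1-1/m}\varepsilon^{-2/m}+\frac{N}{(1+\varepsilon^2M)^{1/(m-1)}}\right]. \tag{6}$$

*The bound holds already for problems with one feature, a uniform target policy, and $|\pi_b/\pi-1|\le\eta$.*

The hard problems have $N$ *source* states and three others. Replacing $N$ by $N-3$ affects only the constants. The distribution $\mu$ is supported on the source states, all of which have feature $\gamma/8$.

From a source state the agent takes an action $a\in\{1,\dots,k\}$, receives a reward $r=\pm1$, and moves to a state $s_y$ with feature $y=\pm1$. From $s_y$, every action gives expected reward $\theta_*y$ and leads to an absorbing state with zero feature and zero reward. In these last three states $\pi_b=\pi$. The value function is $\theta_*\phi$ as soon as (1) holds at every source state.

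A source state is specified by the law of its *outcome* $z=(a,r,y)$. We give such laws by their densities relative to the uniform distribution on outcomes. A *decoy* has the law $D$ with density $1+y/8$. It has $x(s)=R(s)=0$, so it is consistent with every $\theta_*$. The informative states carry $2k$ hidden bits, whose product is the sign of $\theta_*$.

**Lemma 4.2** (Encoding the value in a parity). *There is a constant $\bar x\ne0$, depending only on $k,\gamma,\eta$, such that for each $\varepsilon\le1/2$ there are outcome laws $Q_\xi$, indexed by $\xi=(\xi_0,\dots,\xi_{2k-1})\in\{\pm1\}^{2k}$, with the following properties.*

*(i) The density of $Q_\xi$ has the affine form $g+\sum_i\xi_ig_i$, where $|g-1|\le1/4$, every $|g_i|\le1/(8k)$, and $|g_0|\le\varepsilon/(8k)$. Each action has probability between $(1-\eta)/k$ and $(1+\eta)/k$.*

*(ii) A state with law $Q_\xi$ has $R(s)=2\varepsilon\chi(\xi)x(s)$, where $\chi(\xi)=\prod_i\xi_i$.*

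*(iii) Its $x(s)$ does not depend on $\xi_0$, and has average $\bar x$ over $\xi$.*

*Proof.* Let $\bar\xi$ be the average of $\xi_1,\dots,\xi_{2k-1}$, and let $e_j$ be their elementary symmetric polynomial of degree $j$. On the cube, $e_j$ equals a polynomial of degree $j$ in $\bar\xi$ (a Krawtchouk polynomial). Taking complements of subsets gives

$$\xi_0e_{k-1}=\chi(\xi)\,e_k. \tag{7}$$

We claim that there are arbitrarily small, distinct, nonzero numbers $b_1,\dots,b_k$ with sum zero such that $B(w)=\prod_a(1+b_aw)$ satisfies

$$\mathbb E\big[e_k/B(\bar\xi)\big]\ne0 \tag{8}$$

for uniform $\xi$. Let $h_j$ be the coefficient of $w^j$ in $\prod_a(1-b_aw)^{-1}$. The moment $\mathbb E[e_k\bar\xi^j]$ is zero for $j<k$ and positive for $j=k$. After scaling $b$ by a small $\alpha$, the left side of (8) is therefore

$$(-\alpha)^kh_k\,\mathbb E[e_k\bar\xi^k]+O(\alpha^{k+1}).$$

It suffices to find an admissible $b$ with $h_k\ne0$. For $b=(1,-\frac1{k-1},\dots,-\frac1{k-1})$,

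$$h_k=\sum_{j=0}^k\binom{j+k-2}{j}\Big(\frac{-1}{k-1}\Big)^j.$$

This equals 1 when $k=2$. When $k\ge3$, the first two terms cancel, and the rest alternate with strictly decreasing magnitudes, starting from a positive term. So $h_k>0$. A small perturbation that preserves the zero sum makes the $b_a$ distinct, which proves the claim.

The $k$ polynomials $B(w)/(1+b_aw)$ form a basis for the polynomials of degree less than $k$. Hence there are numbers $u_a,v_a,v_a'$ with

$$\sum_a\frac{u_a}{1+b_a\bar\xi}=\frac{e_{k-1}}{B(\bar\xi)},\qquad \sum_a\frac{v_a+v'_a\bar\xi}{1+b_a\bar\xi}=\frac{e_k}{B(\bar\xi)}.$$

Let $Q_\xi$ have density

$$(1+b_a\bar\xi)(1+y/8)-\beta y\,(v_a+v_a'\bar\xi)+2\varepsilon\gamma\beta\,r\,u_a\xi_0 .$$

This has mean one. Choosing first $b$ and then $\beta>0$ small enough, independently of $\varepsilon$, gives (i).

Action $a$ has probability $(1+b_a\bar\xi)/k$. Conditioning on each action and averaging with the target weights $1/k$, we obtain

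$$x(s)=\frac{\gamma\beta}{k}\,\frac{e_k}{B(\bar\xi)},\qquad R(s)=2\varepsilon\,\frac{\gamma\beta}{k}\,\frac{\xi_0e_{k-1}}{B(\bar\xi)}.$$

Now (ii) follows from (7), and (iii) from (8). $\square$

We record two consequences of (i). First, if $\xi$ and $\xi'$ differ only in $\xi_0$, then

$$\mathrm{KL}(Q_\xi\|Q_{\xi'})\le C\varepsilon^2. \tag{9}$$

Second, draw $\xi$ uniformly subject to $\chi(\xi)=\sigma$, and then draw $j$ independent outcomes from $Q_\xi$. Their joint law is $Q^j+\sigma\Delta^j$, where

$$Q^j=\mathbb E[Q_\xi^{\otimes j}],\qquad \Delta^j=\mathbb E[\chi(\xi)Q_\xi^{\otimes j}],$$

and these expectations are over the whole cube. We have

$$\Delta^j=0\ \text{ for }j<2k,\qquad |\Delta^j|\le\varepsilon4^jD^{\otimes j}\ \text{ for all }j. \tag{10}$$

The first statement holds because $Q_\xi^{\otimes j}$ has degree at most $j$ in $\xi$. For the second, pair $\xi$ with $\xi'$ and use $Q_\xi\le2D$ and $|Q_\xi-Q_{\xi'}|\le\varepsilon D$.

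*Proof of Theorem 4.1.* Reduce $\eta$ if necessary so that $(1-\eta)/k\ge p$, and set $\kappa_0=\gamma|\bar x|/48$. Let $\sigma$ be a uniform sign and let $\theta_*=2\varepsilon\sigma$. An estimate with error at most $\varepsilon$ reveals $\sigma$. Consider any successful learner that uses $T$ samples and $M$ bits.

First let $\mu$ be concentrated on one state with law $Q_\xi$. Fix $\xi_1,\dots,\xi_{2k-1}$ so that $|x(s)|\ge|\bar x|$, and let $\sigma$ determine $\xi_0$. Assumptions A1–A3 hold, and (9) gives $T\ge c\varepsilon^{-2}$. By taking $\varepsilon_0$ small, we may therefore assume that $T$ exceeds any required constant.

*A random problem.* Let $\nu=\Pr\{\mathrm{Poisson}(1)\ge2k\}$ and $\lambda=4T/(\nu N)$. If $\lambda>1/16$, then $T\ge cN$. Together with $T\ge c\varepsilon^{-2}$ this implies (6), whose middle term is a weighted geometric mean of $N$ and $\varepsilon^{-2}$. So assume $\lambda\le1/16$.

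Independently for each source state, do the following. With probability $\lambda$, make it a decoy with *rate* 1. Otherwise give it rate $\lambda$ and law $Q_\xi$, with $\xi$ uniform subject to $\chi(\xi)=\sigma$. Let $\mu$ be proportional to the rates.

Assumptions A1 and A2 always hold. By Chebyshev's inequality, with probability at least $0.99$ the total rate is at most $3N\lambda$ and $|\sum_sx(s)|\ge N|\bar x|/2$. In that event $|A|\ge\kappa_0$, so A3 holds too.

Let each state emit transitions as a Poisson process at its rate for one unit of time. Give the first $T$ transitions to the learner. Given the problem, and given that there are at least $T$ transitions, these are i.i.d. samples from the problem.

*A second description of the data.* Given $\sigma$, the data of different states are independent. The probability that a state emits exactly $j$ outcomes, equal to a given sequence, is

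$$d_jD^{\otimes j}+q_j(Q^j+\sigma\Delta^j),\qquad d_j=\frac{\lambda e^{-1}}{j!},\quad q_j=\frac{(1-\lambda)e^{-\lambda}\lambda^j}{j!}.$$

Using (10), regroup this as

$$\underbrace{\mathbf 1\{j<2k\}\,d_jD^{\otimes j}+q_jQ^j}_{\text{public}}\;+\;\underbrace{\mathbf 1\{j\ge2k\}\,d_j\,(1+\sigma f_j)D^{\otimes j}}_{\text{private}}, \tag{11}$$

where $f_j=q_j\Delta^j/(d_jD^{\otimes j})$. The function $f_j$ has mean zero under $D^{\otimes j}$, and $|f_j|\le\rho_j:=12\varepsilon(4\lambda)^{j-1}$. For all $j\ge2k$,

$$\rho_j\le\tfrac12,\qquad j\rho_j^2\le C\varepsilon^2\lambda^{4k-2}. \tag{12}$$

Both parts of (11) are therefore nonnegative, and the same stream can be generated in three steps.

1. Independently of $\sigma$, mark each state as public or private, choose its count $j_s$, and draw the outcomes of the public states.
2. For each private state, independently draw its outcome sequence from $(1+\sigma f_{j_s})D^{\otimes j_s}$.
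3. Interleave the sequences in a uniformly random order.

The number of private states is binomial with mean $N\lambda\nu=4T$. With probability at least $0.99$ it lies between $2T$ and $6T$. In particular, the stream is long enough with that probability, so the learner finds $\sigma$ with probability at least $0.98\cdot3/4$.

We can thus fix the learner's seed and the result of step 1 so that there are between $2T$ and $6T$ private states and the success probability exceeds $2/3$. Under this conditioning, $I(\sigma;S_T)\ge1/18$. We bound this information in two ways.

*The sample bound.* The private sequences are independent given $\sigma$. The information in each is at most its average chi-squared divergence from $D^{\otimes j_s}$, which is at most $\rho_{j_s}^2$. Hence

$$I(\sigma;S_T)\le CT\varepsilon^2\lambda^{4k-2}. \tag{13}$$

*The memory bound.* Let $\omega_t$ be the sequence of the first $t$ source states, and let $I_t=I(\sigma;S_t\mid\omega_t)$. The interleaving is independent of $\sigma$ and of the outcome sequences. Thus $I_0=0$ and $I(\sigma;S_T)\le I_T$. Writing $Z$ for the outcome at step $t+1$, we also have

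$$I_{t+1}-I_t\le I(\sigma;Z\mid S_t,\omega_{t+1}).$$

Fix $\omega_t$, and let $Y_s$ be the outcomes of state $s$ read so far. If the next state is public, $Z$ is a constant and contributes nothing. Suppose that it is a private state $s$, and put $\rho=\rho_{j_s}$.

Every one-coordinate marginal of $\Delta^j$ is $\Delta^1=0$. So $Z$ has law $D$ under both signs, and

$$I(\sigma;Z\mid S_t)\le I(Z;\sigma,S_t)=I(Z;S_t\mid\sigma).$$

Given $\sigma$, the variables $S_t$, $Y_s$, $Z$ form a Markov chain in that order. The ratio $\Pr\{Z=z\mid Y_s,\sigma\}/D(z)$ lies between $(1-\rho)/(1+\rho)$ and its reciprocal, so it is within $4\rho$ of 1. Consequently,

$$\big|\Pr\{Z=z\mid S_t,\sigma\}-D(z)\big|\le4\rho\,D(z)\,\big\|P_{Y_s\mid S_t,\sigma}-P_{Y_s\mid\sigma}\big\|_1 .$$

Bounding relative entropy by chi-squared divergence, and then applying Pinsker's inequality, gives

$$I(Z;S_t\mid\sigma)\le32\rho^2\,I(Y_s;S_t\mid\sigma).$$

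For $t<T$, at least $T$ transitions remain unread, so the next state is $s$ with probability at most $j_s/T$. The $Y_s$ are independent given $\sigma$, so $\sum_sI(Y_s;S_t\mid\sigma)\le M$. By (12), each increment $I_{t+1}-I_t$ is at most $CM\varepsilon^2\lambda^{4k-2}/T$. Therefore

$$I(\sigma;S_T)\le CM\varepsilon^2\lambda^{4k-2}. \tag{14}$$

Together, (13) and (14) give

$$\min(T,M)\,\varepsilon^2\,(T/N)^{4k-2}\ge c,$$

which yields the remaining two terms of (6). $\square$

With unlimited memory, Theorems 3.1 and 4.1 agree up to constants. For $M\ge C\varepsilon^{-2}\log N$, they agree up to a factor of $(\log N)^{1/(4k-2)}$.

The hard problems have one feature. An algorithm that stores $O(n)$ numbers, or even $O(n^2)$, at polylogarithmic precision therefore needs $N/\mathrm{polylog}(N)$ samples.

## 5 Extensions to uniform sampling and single trajectories

The proof above uses decoys that are sampled much more often than the informative states. Under uniform sampling there are no such decoys, and repeated visits to a state are appreciably dependent. The memory bound then needs a different argument.

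**Lemma 5.1** (Reading parities from a stream). *Let $m\ge2$, and let $\sigma$ be a uniform sign. Given $\sigma$, draw $N$ independent groups of bits $(\xi_{s,1},\dots,\xi_{s,m})$, each uniform subject to having product $\sigma$. A learner with $M$ bits reads $T\le N/2$ triples $(s_t,i_t,\xi_{s_t,i_t})$, where the positions $(s_t,i_t)$ are independent and uniform. Then*

$$I(\sigma;S_T)\le2(m-1)M\,(T/N)^{m-1}.$$

*Proof.* Fix the seed. Information quantities below are computed for a fixed sequence of positions, and $\mathbb E$ averages over that sequence. We first show that little is remembered about bits that have been passed over by several arrivals in their group. We then show that information about $\sigma$ can be gained only through such bits.

*Step 1: old bits.* Fix indices $i\ne j$, and call an arrival *marked* if its index is $i$ or $j$. Let $W$ consist of $\sigma$ and all bits with other indices, and let $U_s=\xi_{s,i}$. Given $W$, the $U_s$ are independent and uniform, and $U_s$ determines group $s$.

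For disjoint sets $X,Y$ of groups, write

$$J_t(X\mid Y)=I(U_X;S_t\mid W,U_Y).$$

By independence, $J_t(X\mid Y)$ is nondecreasing in $Y$. The chain rule then gives

$$\sum_{s\in X}J_t(s\mid Y)\le J_t(X\mid Y)\le M. \tag{15}$$

The *age* of a group is the number of its arrivals since its last marked arrival, or $\infty$ if it has had no marked arrival. Let $O_t^\ell$ be the set of groups of age at least $\ell$ at time $t$. Let $F_t$ be the set of groups with a marked arrival in $(t,T]$. Define

$$\Phi_\ell(t)=\mathbb E\,J_t(O_t^\ell\setminus F_t\mid F_t).$$

Then $\Phi_0(t)\le M$ and $\Phi_\ell(0)=0$. Let $\ell\ge1$, and suppose that arrival $t+1$ is in group $s$.

If the arrival is marked, then $F_t=F_{t+1}\cup\{s\}$ and $O_{t+1}^\ell\setminus F_{t+1}=O_t^\ell\setminus F_t$. Also, $S_{t+1}$ is a function of $(S_t,W,U_{F_t})$. By monotonicity and data processing, the quantity averaged in $\Phi_\ell$ does not increase.

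If the arrival is unmarked, then $F_{t+1}=F_t$ and $S_{t+1}$ is a function of $(S_t,W)$. The quantity can increase only if $s\notin F_t$ and $s$ has age exactly $\ell-1$. It then increases by at most $J_t(s\mid F_t\cup O_t^\ell)$.

Given that the arrival is unmarked, and given all other positions, $s$ is uniform. By (15) and the chain rule, the average increase is at most $J_t(O_t^{\ell-1}\setminus F_t\mid F_t)/N$. Thus $\Phi_\ell(t+1)\le\Phi_\ell(t)+\Phi_{\ell-1}(t)/N$, and by induction

$$\Phi_\ell(t)\le M(T/N)^\ell .$$

We next include the groups in $F_t$. Given the first $t$ positions, a group $s$ lies outside $F_t$ with probability at least $1/2$. Conditioning on this event makes $F_t\setminus\{s\}$ stochastically larger, as one sees by resampling each future marked arrival of $s$. Monotonicity and (15) now give

$$\mathbb E\sum_{s\in O_t^\ell}J_t(s\mid F_t\setminus\{s\})\le2\Phi_\ell(t)\le2M(T/N)^\ell. \tag{16}$$

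*Step 2: information about the sign.* Order the bits of each group from most to least recently read, placing those never read at the end in a fixed order. Call an arrival a *miss* if its bit is last in this order just before it arrives.

Let $G_t$ be the set of positions whose next arrival in $(t,T]$ exists and is not a miss. Define

$$\Psi_t=I(\sigma;S_t,\xi_{G_t}).$$

A bit that is last remains last until it arrives. Hence $G_t$ omits a bit of every group, and $\Psi_0=0$. Since $G_T$ is empty and the positions are independent of $\sigma$, the information in the lemma is at most $\mathbb E\Psi_T$.

The set $G_{t+1}$ is contained in $G_t\cup\{(s_{t+1},i_{t+1})\}$. If arrival $t+1$ is not a miss, its position is already in $G_t$, so $\Psi_{t+1}\le\Psi_t$.

Suppose instead that it is a miss at $(s,i)$, and let $(s,j)$ be second to last at time $t$. That bit now becomes last, so neither position belongs to $G_t$. In the notation of Step 1 for this pair $i,j$, the bits $\xi_{G_t}$ are functions of $(W,U_{F_t\setminus\{s\}})$, and $U_s$ is independent of these variables. Therefore

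$$\Psi_{t+1}-\Psi_t\le I(\sigma;U_s\mid S_t,\xi_{G_t})\le J_t(s\mid F_t\setminus\{s\})=J_t(s\mid F_{t+1}\setminus\{s\}).$$

Moreover, $s\in O_t^{m-2}$. Either neither of the two bits has been read, or each of the other $m-2$ bits has been read more recently than both.

Arrival $t+1$ is at $(s,i)$ with probability $1/(Nm)$, independently of the earlier positions and of $F_{t+1}$. Sum over the $m(m-1)$ ordered pairs $i,j$, and use $F_{t+1}\subseteq F_t$ together with (16). This gives

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\frac{2(m-1)M}{N}\Big(\frac TN\Big)^{m-2}.$$

Summing over $t$ completes the proof. $\square$

**Theorem 5.2** (Uniform sampling). *Under the conditions of Theorem 4.1, and with $m=2k$,*

$$T^*_{\rm unif}(N,\varepsilon,M)\ge c\left[\varepsilon^{-2}+N^{1-1/m}\varepsilon^{-2/m}+N/M^{1/(m-1)}\right].$$

*Proof.* The one-state problem of Section 4 gives the first term, and hence the whole bound when $N$ is bounded. For large $N$, make $\mu$ uniform on the source states. Give each an independent law $Q_\xi$, with $\xi$ uniform subject to $\chi(\xi)=\sigma$. Assumption A3 holds with probability at least $0.99$, so a successful learner finds $\sigma$ with probability above $2/3$.

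Condition on the sequence of source states. By (10), a state with $j<2k$ visits carries no information about $\sigma$. By (9) and convexity of relative entropy, a state with $j\ge2k$ visits carries at most $Cj\varepsilon^2$. A given transition shares its state with at least $2k-1$ others with probability at most $(T/N)^{2k-1}$. Thus $\varepsilon^2T(T/N)^{2k-1}\ge c$, which gives the second term.

By Lemma 4.2(i), each $g\pm2kg_i$ is a probability density. Choosing $i$ uniformly and then sampling from $g+2k\xi_ig_i$ gives exactly $Q_\xi$. A transition can therefore be simulated from one triple of Lemma 5.1, with no additional memory. That lemma gives the third term. $\square$

This matches Theorem 3.1 up to constants when memory is unlimited. At fixed accuracy it matches up to a logarithmic factor for all $M\ge C\log N$.

In the problems used so far, the successor states lie outside the support of $\mu$, as the i.i.d. formulation permits. A memory barrier remains when the data form a single ergodic trajectory and the TD matrix is simply $A=1-\gamma$.

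**Theorem 5.3** (A single trajectory). *For each $k\ge2$ and $\eta\in(0,1)$ there are $\varepsilon_0,c>0$ with the following property. For every $N$ and $\gamma$, there is a family of $N$-state problems with $\phi\equiv1$, rewards $\pm1$, a uniform target policy on $k$ actions, a constant value function, uniformly distributed initial and next states, and $|\pi_b/\pi-1|\le\eta$. Any $M$-bit learner that reads the triples $(s_t,a_t,r_t)$ of one trajectory, and estimates $V^\pi$ to within $\varepsilon_0/(1-\gamma)$ with probability $3/4$ throughout this family, needs*

$$T\ge cN/M^{1/(k-1)}.$$

*Proof.* Give each state $k$ bits $\xi_0,\dots,\xi_{k-1}$, uniform subject to having product $\sigma$. Let $\bar\xi$ be the average of the last $k-1$ bits. Choose small, distinct, nonzero $b_a$ with sum zero, and define $B$ as before.

The product $\xi_1\cdots\xi_{k-1}B(\bar\xi)$ is a function of $\bar\xi$, which takes $k$ values. It therefore agrees with a polynomial in $\bar\xi$ of degree less than $k$. Hence there are numbers $u_a$ with

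$$\sum_a\frac{u_a}{1+b_a\bar\xi}=\xi_1\cdots\xi_{k-1}.$$

Give $(a,r)$ the density $1+b_a\bar\xi+\beta ru_a\xi_0$, with $\beta>0$ small. Then $R(s)=\beta\sigma/k$ at every state, so $V^\pi\equiv\beta\sigma/(k(1-\gamma))$. Set $\varepsilon_0=\beta/(2k)$.

The states along the trajectory are i.i.d. and uniform, and the density is affine in $\xi$ with small coefficients. The simulation in the preceding proof applies, and Lemma 5.1 with $m=k$ gives the result. $\square$

## 6 Related work

Later gradient-TD methods for state values handle stochastic targets with likelihood ratios (Maei 2011). Their finite-sample guarantees do not depend on the number of states (e.g., Li et al. 2023). Our results show that access to the ratios cannot be removed from guarantees of this kind.

One way to avoid ratios is to learn action values, as in the GQE(0) algorithm of Sutton, Szepesvári and Maei (2008) and the tree-backup algorithm (Precup, Sutton & Singh 2000; see also Mahmood, Yu & Sutton 2017). Another is to estimate the behavior policy (Hanna, Niekum & Stone 2019; Pavse et al. 2020). The first approach needs a good representation of the action values, and the second needs one of the behavior policy. Neither is supplied by A1, and our lower bounds apply to both.

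The closest statistical work is in causal inference. Robins and Ritov (1997) showed that unknown propensities can bring back the curse of dimensionality. For two treatments and $N$ strata, Zeng, Balakrishnan, Han and Kennedy (2024) prove that order $N/\log N$ samples are necessary to estimate an unrestricted average effect. They also show that order $\sqrt N$ suffice when the effect is the same in every stratum, which is an analogue of A1. Our algorithm shares their idea of comparing actions within a state, and combines it with Baird's (1995) double sampling. Their problem has no bootstrapping and no memory limit. With bootstrapping, the two-action exponent is $3/4$ under uniform sampling and $6/7$ in general.

Lower bounds for linear off-policy evaluation by Wang, Foster and Kakade (2021) and by Amortila, Jiang and Xie (2020) use TD matrices that are exponentially ill-conditioned or singular. Bounds polynomial in the number of states are known for Bellman-error minimization (Duan, Jin & Li 2021) and for offline control under realizability (Foster et al. 2022). In our problems the TD matrix is a scalar bounded away from zero, and supplying one likelihood ratio per sample removes all dependence on $N$.

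Several techniques are borrowed. Matching low-order moments, and hiding light elements among heavy ones, come from lower bounds for distribution testing (Valiant 2011; Chan et al. 2014). Diakonikolas, Gouleakis, Kane and Rao (2019) store a small sample and compare it with a longer stream, as our algorithm does. They also bound the information gained per step to prove an $\Omega(N/(M\varepsilon^2))$ lower bound for uniformity testing. The proof of (14) follows that pattern, with a contraction step like that of Duchi, Jordan and Wainwright (2013). The regrouping (11) and Lemma 5.1 are what allow us to pass from pairs of visits to arbitrarily many, and so to obtain the stronger dependence $N/M^{1/(m-1)}$.

## 7 Conclusion

GTD(0) evaluates a deterministic policy without knowing the behavior policy and without storing anything about individual states. Under A1–A3, no method can do the same for stochastic policies at a cost independent of the number of states. In the i.i.d. setting, with a small fixed accuracy and conditioning constant, the optimal sample size has order $N^{1-1/(4k-1)}$. It rises to nearly $N$ for learners with memory comparable to that of GTD(0).

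Our constants, including the thresholds $\kappa_0$ and $\varepsilon_0$, depend on $k$, $\gamma$ and $\eta$, and we have not optimized them. We have not determined the dependence on $\varepsilon$ when $M$ is below $\varepsilon^{-2}\log N$, or in the memory term under uniform sampling. For single trajectories we have proved only a lower bound.
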